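# Minimax Adaptation to Many Shrinkage Rules in High Effective Dimension, with Unknown Covariance Matrix and Three Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* Primary 62C20; Secondary 62H12, 62J07.

*Key words and phrases.* Minimax, normal mean, quadratic loss, unknown covariance matrix, oracle inequality, multiple shrinkage, monotone maps.

## Abstract

A p-variate normal vector X has unknown mean θ and completely unknown covariance matrix Σ. An independent Wishart matrix with n ≥ 3 degrees of freedom is observed, and the loss is $(\delta-\theta)^tQ(\delta-\theta)/\mathrm{tr}(Q\Sigma)$. Suppose K estimators are given, each either nonexpansive in the norm of the loss (the lasso, for example) or affine with bounded linear part. For every ε > 0 we construct an estimator which is exactly minimax over all (θ, Σ). At every θ its risk is within ε of the best of the K risks, provided the effective rank of QΣ exceeds a constant times log 2K. The constant depends only on ε and the bound on the linear parts, so n need not grow with p or K. For general Lipschitz estimators the same holds near prespecified values of θ. The order log K cannot be improved, and for general Lipschitz estimators some restriction on θ is necessary. The constants are large, and no efficient algorithm is claimed.

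## 1. Introduction

Let $X\sim\mathcal N_p(\theta,\Sigma)$ and $W\sim\mathcal W_p(\Sigma,n)$ be independent, with θ and the positive definite matrix Σ unknown. For a known positive definite Q, put $|x|_Q^2=x^tQx$ and measure an estimator by

$$R(\delta)=R(\delta,\theta,\Sigma)=E|\delta-\theta|_Q^2/\mathrm{tr}(Q\Sigma).$$

The minimax value is 1, the constant risk of X. Thus δ is minimax exactly when it is nowhere worse than X.

For known Σ, a minimax estimator can be tailored to several kinds of prior information. Berger (1982) and Tan (2015) treat normal priors, Kuriki and Takemura (2000) convex sets, and Zhou and Hwang (2005) sparsity. George (1986) lets the data choose among several targets.

For unknown Σ the supply is much smaller. Minimax improvements upon X were found by Berger, Bock, Brown, Casella and Gleser (1977), Gleser (1979, 1986), and Berger and Haff (1983), all with n > p. Chételat and Wells (2012) allow p > n, but for the invariant loss $Q=\Sigma^{-1}$; see also Foroushani and Nkurunziza (2023). Wang, Tong, Cao and Miao (2014) give asymptotic results for linear shrinkage with general Q. Berger and Haff ended with two concerns. Their estimators gain little when QΣ has some very small roots, and they could not obtain minimax versions of the estimators a Bayesian would want to use.

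Behind these concerns is a general question. Can one first choose shrinkage rules on their merits, and then obtain minimaxity with little loss, without knowing Σ? We show that in high effective dimension this can be done for a wide class of rules, and for exponentially many of them at once. Three degrees of freedom, that is, a sample of four vectors, are enough.

Write the given estimators as $T_j(x)=x-h_j(x)$, $j=1,\dots,K$.

**Condition L.** For a constant $L\ge2$ and all $j,x,x'$, we have $|h_j(x)-h_j(x')|_Q\le L|x-x'|_Q$.

Call $T_j$ a *monotone shrinkage rule* if $h_j$ is a monotone map, meaning that

$$(x-x')^tQ\{h_j(x)-h_j(x')\}\ge0\quad\text{for all }x,x'.$$

Every $T_j$ which is nonexpansive (1-Lipschitz) in $|\cdot|_Q$ is such a rule, with L = 2. This covers the minimizer of $|x-t|_Q^2+P(t)$ for any closed proper convex penalty P. Examples are the lasso, ridge, total variation and nuclear norm estimators, and projections onto subspaces or closed convex sets.

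Define the effective rank

$$r=\mathrm{tr}(Q\Sigma)/\mathrm{ch}_{\max}(Q\Sigma),$$

where $\mathrm{ch}_{\max}$ is the largest characteristic root. Suppose n ≥ 3, Condition L holds, and each $T_j$ is a monotone shrinkage rule or is affine. For $0<\varepsilon\le\frac12$, Corollary 1 below gives an estimator δ(X, W) with

$$R(\delta)\le1\quad\text{for all }\theta\text{ and all }\Sigma,\tag{1.1}$$

$$R(\delta)\le\min_jR(T_j)+\varepsilon\quad\text{for all }\theta,\text{ whenever }r\ge(L/\varepsilon)^c\log 2K.\tag{1.2}$$

Here c is an absolute constant. The $T_j$ themselves may have unbounded risk, and small roots of QΣ do no harm. The main result, Theorem 2, treats arbitrary lists satisfying Condition L. It gives the bound in (1.2), under the same condition on r, wherever some monotone shrinkage rule in the list has risk at most 1 − ε. Section 4 shows that neither this last proviso nor the factor log K can be dropped.

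The proof uses an unbiased estimate of risk of the kind introduced by Gleser (1986). This estimate differentiates in x only along the affine space through X spanned by three residual vectors. We switch shrinkage on only in a set of sample points which each such space meets in a single bounded cluster (Section 2). The cost of switching is then paid by a small three-dimensional Stein effect (Section 3).

**Notation.** Multiplying X by $Q^{1/2}$ reduces the problem to Q = I, which we assume from now on. Write $W=\sum_{i\le n}Y_iY_i^t$ with independent $Y_i\sim\mathcal N_p(0,\Sigma)$, and let $Y=(Y_1,Y_2,Y_3)$. It suffices to find an estimator based on (X, Y). By sufficiency, its conditional expectation given (X, W) is an estimator, and by convexity the risk is no larger.

For matrices, $|\cdot|$ is the Frobenius norm. Put $\xi=X-\theta$, and call $S(\delta)=1-R(\delta)$ the *saving* of δ. When calculating at a fixed (θ, Σ), we choose the unit of length so that tr Σ = 1; then $\mathrm{ch}_{\max}(\Sigma)=1/r$. In these units

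$$S(X-h)=E[2\xi\cdot h-|h|^2],\qquad\text{and } S(X-h)\ge0\text{ implies }E|h|^2\le4.\tag{1.3}$$

We use the Gaussian Poincaré inequality $\mathrm{Var}\,F\le r^{-1}E|\nabla F|^2$ for locally Lipschitz functions F of independent $\mathcal N_p(0,\Sigma)$ vectors. The letter C denotes positive numbers, not always the same, which are bounded by an absolute power of L/ε.

## 2. A Separation Result

Consider pairs (x, y), with $x\in\mathbb R^p$ and y a nonzero p × 3 matrix. Fix $0<\alpha\le1$. Say that (x, y) *sees* (x′, y′) if

$$|y'-y|\le\alpha|y|\quad\text{and}\quad|x'-x-yt|\le\alpha|t||y|\ \text{ for some }t\in\mathbb R^3\text{ with }|t|\ge1/\alpha.\tag{2.1}$$

A set of pairs is *α-separated* if none of its points sees a point of the set.

**Theorem 1.** *Let $g_1,\dots,g_K$ be monotone L-Lipschitz maps of $\mathbb R^p$, with $L\ge2$, and let $0<\varepsilon\le\frac12$. There is an α-separated set $\mathcal G$, not depending on (θ, Σ) and with $1/\alpha\le C$, which has the following property. If $S(X-g_j(X))\ge\varepsilon$ for some j, then $(X,Y)\in\mathcal G$ outside an event of probability at most*

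$$C/r+CKe^{-r/C}.$$

*Proof.* Put

$$\kappa=\varepsilon/24,\qquad\beta=\kappa/(1000L^2),\qquad\alpha=\kappa\beta/1000.$$

Call (x, y) *good* if there is a j such that, for every unit vector $e\in\mathbb R^3$,

$$|g_j(x+ye)|\le4L|y|\quad\text{and}\quad(ye)\cdot g_j(x+ye)\ge\kappa|y|^2.\tag{2.2}$$

Let $\mathcal G$ consist of the good points which see no good point. It is α-separated by definition.

*Step 1: (X, Y) is usually good.* Let $g=g_j$ have saving at least ε. By (1.3), $E|g(X)|^2\le4$ and $E\,\xi\cdot g(X)\ge\varepsilon/2$. By the Poincaré and Chebyshev inequalities, the event

$$|\xi|\le2,\qquad1\le|Y|\le2,\qquad|g(X)|\le3\tag{2.3}$$

has probability at least 1 − C/r. On it $|g(X+Ye)|\le3+2L\le4L$, which gives the first half of (2.2).

Let $F_e=(Ye)\cdot g(X+Ye)$. The vectors ξ and Ye are independent and identically distributed. Symmetry, followed by monotonicity, gives

$$EF_e=2^{-1/2}E\,\xi\cdot g(\theta+\sqrt2\,\xi)\ge2^{-1/2}E\,\xi\cdot g(\theta+\xi)\ge\varepsilon/3.$$

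The Poincaré inequality gives $\mathrm{Var}\,F_e\le C/r$. On (2.3) the map $e\mapsto F_e$ is 12L-Lipschitz.

Take a net of the unit sphere with mesh ε/(144L) and at most C points. Outside an event of probability C/r, we have $F_e\ge\varepsilon/4$ on this net. Together with (2.3), this gives $F_e\ge\varepsilon/6\ge\kappa|Y|^2$ for all e. So (X, Y) is good.

*Step 2: a small set of test vectors.* Now let g be any one of the K maps. For τ > 0 the map I + τg is Lipschitz and strongly monotone, hence bijective. There is therefore a nonrandom vector $\gamma_\tau$ with

$$\gamma_\tau=g(\theta-\tau\gamma_\tau).$$

(This is the Yosida approximation of g at θ; see Brezis (1973).) Monotonicity gives $(\gamma_\tau-\gamma_{\tau'})\cdot(\tau\gamma_\tau-\tau'\gamma_{\tau'})\le0$, which can be rewritten as

$$(\tau+\tau')|\gamma_\tau-\gamma_{\tau'}|^2\le(\tau'-\tau)\big(|\gamma_\tau|^2-|\gamma_{\tau'}|^2\big).$$

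Hence $|\gamma_\tau-\gamma_{\tau'}|^2\le\big||\gamma_\tau|^2-|\gamma_{\tau'}|^2\big|$. Divide $[0,36/\beta^2]$ into intervals of length at most α². We see that the set $\{\gamma_\tau:|\gamma_\tau|\le6/\beta\}$ contains an α-net with at most C points.

For γ in this net, the three coordinates of $Y^t\gamma$ are centered normal with variance at most $36/(\beta^2r)$. So, outside an event of probability $CKe^{-r/C}$, we have $|Y^t\gamma|\le\alpha$ on all K nets. Together with (2.3), this gives, for each of the K maps,

$$|Y^t\gamma_\tau|\le3\alpha\quad\text{whenever }|\gamma_\tau|\le6/\beta.\tag{2.4}$$

*Step 3: on (2.3) and (2.4), (X, Y) sees no good point.* Suppose it sees a point (x′, y′) which satisfies (2.2) for a map g. With t as in (2.1), put

$$e=t/|t|,\qquad z=x'-y'e,\qquad q=g(z).$$

Since $\frac12\le|y'|\le3$, applying (2.2) to −e gives $|q|\le12L$ and $(y'e)\cdot q\le-\kappa/4$. By (2.1) and (2.3),

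$$(z-\theta)/|t|=Ye+v\quad\text{with }|v|\le7\alpha.$$

Since $|Y-y'|\le2\alpha$, it follows that

$$q\cdot(Ye+v)\le-\kappa/4+108L\alpha<-\kappa/5.\tag{2.5}$$

Next take $\tau=\beta|t|$ and $\gamma=\gamma_\tau$. Monotonicity between the points z and θ − τγ says that $(q-\gamma)\cdot(Ye+v+\beta\gamma)\ge0$. Using $q\cdot\gamma\le\frac12|\gamma|^2+72L^2$, we get

$$q\cdot(Ye+v)\ge\gamma\cdot(Ye+v)+\tfrac12\beta|\gamma|^2-72\beta L^2.$$

If $|\gamma|>6/\beta$, the first two terms have a nonnegative sum, because $|Ye+v|\le3$. Otherwise (2.4) shows that the first term is at least $-3\alpha-42\alpha/\beta$. In both cases

$$q\cdot(Ye+v)\ge-45\alpha/\beta-72\beta L^2=-0.117\kappa,$$

contradicting (2.5). ∎

## 3. Minimaxity and the Risk Bound

**Theorem 2.** *There is an absolute constant c with the following property. Let n ≥ 3 and $0<\varepsilon\le\frac12$, and let $T_1,\dots,T_K$ satisfy Condition L. Then there is an estimator δ(X, W) such that:*

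*(a) $R(\delta,\theta,\Sigma)\le1$ for all θ and all positive definite Σ;*

*(b) $R(\delta,\theta,\Sigma)\le\min_jR(T_j,\theta,\Sigma)+\varepsilon$ at every (θ, Σ) for which $r\ge(L/\varepsilon)^c\log2K$ and some monotone shrinkage rule in the list has risk at most 1 − ε.*

*If even one parameter point meets the conditions in (b), the inequality in (a) is strict everywhere.*

The proof needs four lemmas. Call a measurable $\mathbb R^3$-valued function ψ(x, y) a *seed* if each $\psi_i$ is locally Lipschitz in $(x,y_i)$, is bounded by a multiple of $|y|^2$, and has gradient in $(x,y_i)$ bounded by a multiple of |y|. No smoothness of $\psi_i$ in the other two columns of y is required. Define, almost everywhere,

$$\mathcal A\psi=\sum_{i=1}^3y_i\cdot\nabla_x\psi_i,\qquad\mathcal B\psi=\sum_{i=1}^3\nabla_{y_i}\psi_i,\qquad\mathcal U\psi=2\mathcal A\psi-|\mathcal B\psi|^2.$$

Note that $\mathcal U\psi$ is concave in ψ. Inequalities involving derivatives are understood to hold almost everywhere. The first lemma is a form of the seed method of Gleser (1986).

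**Lemma 1.** *For a seed ψ, the estimator $\delta_\psi=X-\mathcal B\psi(X,Y)$ has $S(\delta_\psi)=E\,\mathcal U\psi(X,Y)/\mathrm{tr}\,\Sigma$.*

*Proof.* Apply the integration by parts of Stein (1981), first in $Y_i$ and then in X:

$$E[\xi\cdot\nabla_{y_i}\psi_i]=E[\xi^t\Sigma^{-1}Y_i\,\psi_i]=E[Y_i\cdot\nabla_x\psi_i].$$

Sum over i and expand the loss. ∎

The next lemma produces a definite saving near any separated set, with no loss elsewhere.

**Lemma 2.** *Let $\mathcal G$ be α-separated, and put $a=\alpha/8$ and $\Lambda=4(4/a)^6$. There is a function $f_0(x,y)\ge0$, 1-Lipschitz in each argument, with $f_0\le|y|$ everywhere and $f_0\ge a|y|$ on $\mathcal G$. There is also a seed $\psi^0$ with*

$$\mathcal U\psi^0\ge f_0^2/(4\Lambda^7).$$

*Proof.* For k ≥ 0 let

$$f_k(x,y)=\sup_{(x',y')\in\mathcal G}\Big[\min\big\{a|y'|-|y-y'|,\ 2|y'|-\Lambda^{-k}|x-x'|\big\}\Big]_+,$$

with $f_k=0$ if $\mathcal G$ is empty. Then $f_k\le|y|$, and $f_k$ is 1-Lipschitz in y and $\Lambda^{-k}$-Lipschitz in x. Clearly $f_0\ge a|y|$ on $\mathcal G$. We claim that, for every (x, y),

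$$f_k(x+yu,y)\le f_{k+1}(x,y)\quad\text{if }|u|\le\Lambda^{k+1}/4,\tag{3.1}$$

$$\{u\in\mathbb R^3:f_k(x+yu,y)>0\}\ \text{ has diameter at most }\Lambda^k/a.\tag{3.2}$$

For (3.1), suppose (x′, y′) gives a positive term on the left. Then $|y|\le\frac98|y'|$, and

$$|x-x'|\le2\Lambda^k|y'|+|y||u|\le\Lambda^{k+1}|y'|.$$

So the term it gives on the right equals $a|y'|-|y-y'|$, which is at least the term on the left.

For (3.2), suppose (x′, y′) and (x″, y″) give positive terms at u′ and u″, and put t = u″ − u′. Then $|y''|\le2|y'|$, so

$$|y''-y'|\le3a|y'|,\qquad|x''-x'-y't|\le(6\Lambda^k+a|t|)\,|y'|.$$

If $|t|\ge\Lambda^k/a$, then (x′, y′) sees (x″, y″), which is impossible.

Let U be uniform on the ball of radius $\Lambda^{k+1}/4$ about the origin of $\mathbb R^3$, and define

$$\phi^k(x,y)=-\int_0^1E^U\big[U\,f_k^2(x+syU,y)\big]\,ds.$$

Applying $\mathcal A$ turns the integrand into a derivative in s. Therefore

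$$\mathcal A\phi^k=f_k^2(x,y)-E^Uf_k^2(x+yU,y).$$

By (3.2), $f_k(x+yU,y)$ is positive with probability at most

$$\{4/(a\Lambda)\}^3=\tfrac12\Lambda^{-5/2}.\tag{3.3}$$

With (3.1), this gives $\mathcal A\phi^k\ge f_k^2-\frac12\Lambda^{-5/2}f_{k+1}^2$.

The map $y\mapsto f_k(x+syU,y)$ has Lipschitz constant at most $1+\Lambda/4\le\Lambda/2$. Using (3.1) again, $|\mathcal B\phi^k|\le\Lambda^{k+2}f_{k+1}$.

Now put

$$\phi=\sum_{k\ge0}\Lambda^{-5k/2}\phi^k,\qquad F=\sum_{k\ge0}\Lambda^{-5k/2}f_k^2.$$

We have $\phi^k=O(\Lambda^k|y|^2)$ and $\nabla\phi^k=O(\Lambda^k|y|)$. So φ is a seed and may be differentiated term by term. Summing gives $\mathcal A\phi\ge F/2$. By the Cauchy–Schwarz inequality,

$$|\mathcal B\phi|^2\le\Lambda^7\Big(\sum_{k\ge1}\Lambda^{-3k/2}f_k\Big)^2\le\Lambda^7F\sum_{k\ge1}\Lambda^{-k/2}\le\Lambda^7F.$$

Thus $\psi^0=\phi/(2\Lambda^7)$ has $\mathcal U\psi^0\ge F/(4\Lambda^7)\ge f_0^2/(4\Lambda^7)$. ∎

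This saving is tiny. It is nevertheless enough to pay for switching on an arbitrary Lipschitz estimator near $\mathcal G$, because the seed of that estimator can be made tinier still.

**Lemma 3.** *Let $\mathcal G$ be α-separated and let $0<\varepsilon\le\frac12$. Let $h(x,y_2)$ be measurable and H-Lipschitz in x, with $H\ge1$. There is a seed ψ such that $R(\delta_\psi)\le1$ for all (θ, Σ), strictly if $\mathcal G$ is nonempty. Moreover, if $(X,Y)\in\mathcal G$ outside an event of probability $\pi_0$, then*

$$R(\delta_\psi)\le R\big(X-h(X,Y_2)\big)+\varepsilon+C_1(\pi_0+1/r)^{1/2}.$$

*Here $C_1$ denotes numbers bounded by an absolute power of H/(αε).*

*Proof.* Suppress the argument $y_2$ of h, and put η = ε/(16H). Define

$$V=\frac12\int_{-1}^1y_1\cdot h(x+\eta sy_1)\,ds,\qquad M=\frac{y_1\cdot\{h(x+\eta y_1)-h(x-\eta y_1)\}}{2\eta},$$

$$N=|h(x)|+H\eta|y_1|,\qquad G=2M-N^2.$$

Direct differentiation gives

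$$y_1\cdot\nabla_xV=M,\qquad|\nabla_{y_1}V|\le N,\qquad|\nabla_xV|\le H|y|.\tag{3.4}$$

Since $|M|\le H|y|^2$, we have $G\le2H|y|^2$ everywhere, and $N^2\le2H|y|^2$ where G > 0.

Let $\langle t\rangle=\min\{1,t_+\}$. With $a$, $f_0$ and $\psi^0$ from Lemma 2, define the switch

$$\chi=\Big\langle\frac{G}{\eta|y|^2}\Big\rangle\Big\langle\frac{2f_0}{a|y|}-1\Big\rangle.$$

Where G > 0, the gradient of G in $(x,y_1)$ is at most $C_1|y|$. Hence the gradient of χ in $(x,y_1)$ is at most $C_1/|y|$.

For a number 0 < ρ < 1 to be chosen, let $\bar V$ be V truncated to $[-\rho|y|^2,\rho|y|^2]$. Then $\psi^1=(\chi\bar V,0,0)$, taken to be 0 at y = 0, is a seed.

Put $\omega=\chi\,1\{|V|\le\rho|y|^2\}$, so that $0\le\omega\le1$ and $\omega G\ge0$. Where χ > 0, (3.4) gives

$$\mathcal A\psi^1\ge\omega M-C_1\rho|y|^2,\qquad|\mathcal B\psi^1|\le\omega N+C_1\rho|y|.$$

On this set we also have $N^2\le2H|y|^2$ and $|y|\le2f_0/a$. Where χ = 0, the derivatives of $\psi^1$ vanish almost everywhere. So, on the whole space,

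$$\mathcal U\psi^1\ge\omega G-C_1\rho f_0^2,$$

with $C_1$ free of ρ. Choose ρ so that this $C_1\rho$ equals $\eta/(8\Lambda^7)$, and let $\psi=(1-\eta)\psi^1+\eta\psi^0$. Concavity and Lemma 2 give

$$\mathcal U\psi\ge(1-\eta)\,\omega G+\eta f_0^2/(8\Lambda^7)\ge0.\tag{3.5}$$

By Lemma 1, $\delta_\psi$ is minimax. If $\mathcal G$ is nonempty, then $f_0>0$ on a nonempty open set, and the saving is positive at every parameter point.

For the risk bound we may assume $S(X-h)\ge0$, so that $E|h(X)|^2\le4$. Then

$$EN^2\le E|h(X)|^2+5H\eta\le5.$$

The vector $\xi\mp Y_1/\eta$ is centered and independent of $(X\pm\eta Y_1,Y_2)$. Hence

$$EM=\tfrac12E\,\xi\cdot\{h(X+\eta Y_1)+h(X-\eta Y_1)\}\ge E\,\xi\cdot h(X)-H\eta.$$

Combining these, $EG\ge S(X-h)-7H\eta$.

Since V is odd in $y_1$, the Poincaré inequality in $Y_1$ and (3.4) give $EV^2\le5/r$. Also $P(|Y|<1)\le2/r$. So there is an event Ω, with $P(\Omega^c)\le\pi_0+C_1/r$, on which $(X,Y)\in\mathcal G$ and $|V|\le\rho|Y|^2$.

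On Ω we have $\omega G\ge G-\eta|Y|^2$. Off Ω we have $\omega G\ge0\ge G-2H|Y|^2$. Thus (3.5) yields

$$\mathcal U\psi\ge G-3H\eta|Y|^2-2H|Y|^21_{\Omega^c}.$$

Since $E|Y|^2=3$ and $E|Y|^4\le15$,

$$S(\delta_\psi)\ge S(X-h)-16H\eta-8H\,P(\Omega^c)^{1/2}.\qquad∎$$

It remains to merge the K estimators into one whose Lipschitz constant does not depend on K. We use the Q-aggregation criterion (Dai, Rigollet and Zhang (2012)), with divergences estimated by a random finite difference as in Ramani, Blu and Unser (2008). The splitting of normal noise into two independent parts, already used above, also underlies the coupled bootstrap of Oliveira, Lei and Tibshirani (2024).

**Lemma 4.** *Under Condition L, for $0<\varepsilon\le\frac12$, there is a measurable $h(x,y_2)$ which is C-Lipschitz in x and satisfies, for all (θ, Σ),*

$$R\big(X-h(X,Y_2)\big)\le\min_jR(T_j)+\varepsilon+C\{(\log2K)/r\}^{1/2}.$$

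*Proof.* Write z for $y_2$. Put η = ε/(9L), adjoin $h_0=0$ to the list, and let

$$M_j=z\cdot\{h_j(x+\eta z)-h_j(x)\}/\eta,$$

so that $|M_j|\le L|z|^2$. For a probability vector $w=(w_0,\dots,w_K)$, put $h_w=\sum w_jh_j$ and

$$\Phi(w)=2\sum w_jM_j-\tfrac12\sum w_j|h_j(x)|^2-\tfrac12|h_w(x)|^2.$$

Let w maximize Φ. Comparison with the vertex j = 0 shows that Φ(w) ≥ 0, so

$$\sum w_j|h_j(x)|^2\le4L|z|^2.\tag{3.6}$$

First order optimality gives, for every probability vector w′,

$$\Phi(w)-\Phi(w')\ge\tfrac12|h_w(x)-h_{w'}(x)|^2.\tag{3.7}$$

In particular $h^*(x,z)=h_w(x)$ does not depend on the choice of maximizer.

*A Lipschitz approximation.* Work on a shell $\{(x,z):\sigma\le|z|<2\sigma\}$, with σ an integer power of 2. Take two of its points at distance d ≤ σ, with criteria Φ, Φ′ and maximizers w, w′. Each $M_j$ changes by at most Cσd between these points. By (3.6) and Condition L, $|\Phi-\Phi'|\le C\sigma d$ at both w and w′. Hence $\Phi(w)-\Phi(w')\le C\sigma d$.

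By (3.7) and Condition L, the values of $h^*$ at the two points differ by at most $C(\sigma d)^{1/2}$. By (3.6), the same bound holds when d > σ.

Choose a maximal subset of the shell whose points are at mutual distance at least bσ. On it $h^*$ is $Cb^{-1/2}$-Lipschitz. By the theorem of Kirszbraun (1934), a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. The extension differs from $h^*$ on the shell by at most $2Cb^{1/2}\sigma$.

Choose b to make this equal to ησ, and do the same on every shell. Setting h = 0 at z = 0, we obtain a measurable h which is C-Lipschitz in x, with $|h-h^*|\le\eta|z|$. By (3.6), replacing $h^*$ by h increases the risk by at most $\eta(3+4\sqrt L)\le5L\eta$.

*The risk of $h^*$.* Put $Z=Y_2$, $X'=X+\eta Z$ and $\zeta=Z/\eta-\xi$. Then

$$M_j-\xi\cdot h_j(X)=\zeta\cdot h_j(X')-Z\cdot h_j(X)/\eta+\xi\cdot\{h_j(X')-h_j(X)\}.\tag{3.8}$$

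Here ζ is independent of X′, and Z is independent of X. Let Δ be the largest absolute value among the 2K variables

$$\zeta\cdot h_j(X')/|h_j(X')|,\qquad Z\cdot h_j(X)/(\eta|h_j(X)|),$$

where 0/0 = 0. Each is conditionally centered normal with variance at most $2/(\eta^2r)$. Hence $E\Delta^2\le C(\log2K)/r$.

By Jensen's inequality, (3.6) and (3.8),

$$2\xi\cdot h^*-|h^*|^2\ge\Phi(w)-2\sum w_j\{M_j-\xi\cdot h_j(X)\}\ge\Phi(w)-C\Delta|Z|-2L\eta|\xi||Z|.$$

For any fixed j we have $\Phi(w)\ge2M_j-|h_j(X)|^2$. By (3.8), the mean of the right side is at least $S(T_j)-2L\eta$. Taking expectations and adding the approximation error gives

$$S(X-h)\ge S(T_j)-9L\eta-C\{(\log2K)/r\}^{1/2}.\qquad∎$$

*Proof of Theorem 2.* If the list contains no monotone shrinkage rule, take δ = X. Otherwise apply Theorem 1 to those $h_j$ which are monotone, obtaining $\mathcal G$. Apply Lemma 4 to the whole list with tolerance ε/4, obtaining h. Then apply Lemma 3 to $\mathcal G$ and h with tolerance ε/4.

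The resulting estimator is minimax. Since H and 1/α are at most C, under the conditions in (b) it satisfies

$$R(\delta_\psi)\le\min_jR(T_j)+\varepsilon/2+C\big\{(\log2K)/r+Ke^{-r/C}\big\}^{1/2}.$$

Recall that every C is bounded by an absolute power of L/ε, and that L/ε ≥ 4. So the last term is at most ε/2 when $r\ge(L/\varepsilon)^c\log2K$, for a large enough absolute c. For c large enough the probability bound in Theorem 1 is also below 1. Hence $\mathcal G$ is nonempty if any parameter point meets the conditions in (b), which gives strictness. Finally, take the conditional expectation given (X, W). ∎

The proviso in (b) can often be arranged by adding auxiliary monotone shrinkage rules to the list. In the corollaries, n ≥ 3, $0<\varepsilon\le\frac12$, Condition L holds, and c is a possibly larger absolute constant.

**Corollary 1.** *If each $T_j$ is a monotone shrinkage rule or is affine, there is an estimator satisfying (1.1) and (1.2).*

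*Proof.* For each affine $h_j(x)=B_jx+b_j$, adjoin the rule $x-g_j(x)$, where

$$g_j=tB_j^th_j,\qquad t=\varepsilon^2/(16L^2).$$

The map $g_j$ is monotone and 1-Lipschitz.

Suppose $S(T_j)\ge\varepsilon$. By (1.3), $E|h_j|^2\le4$ and $\mathrm{tr}(B_j\Sigma)\ge\varepsilon/2$. The Cauchy–Schwarz inequality then gives $\mathrm{tr}(B_j^tB_j\Sigma)\ge\varepsilon^2/4$. Therefore

$$S(X-g_j)\ge t\varepsilon^2/2-4t^2L^2=\varepsilon^4/(64L^2).$$

Apply Theorem 2 to the enlarged list with tolerance $\varepsilon^4/(64L^2)$. If some original $T_j$ has saving at least ε, part (b) applies. If none does, (1.2) follows from part (a). ∎

In particular, take $T_j(x)=x-\Sigma_j(\Sigma_j+\Gamma_j)^{-1}(x-\mu_j)$. This is the Bayes rule for the prior $\mathcal N_p(\mu_j,\Gamma_j)$ and a guess $\Sigma_j$ at the covariance matrix. No commutativity is required, but L must bound the operator norms of the matrices $\Sigma_j(\Sigma_j+\Gamma_j)^{-1}$. Integrating (1.2) shows that δ is within ε of the Bayes risk for every j such that $\Sigma_j$ meets the rank condition. It remains minimax if all the priors and all the guesses are wrong. In high effective dimension, and in terms of risk, this answers the question in Comment 4 of Berger and Haff.

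**Corollary 2.** *Let $T_1,\dots,T_K$ be arbitrary apart from Condition L. Given points $\mu_1,\dots,\mu_K$ and D ≥ 1, there is a minimax δ with $R(\delta)\le\min_jR(T_j)+\varepsilon$ whenever*

$$\min_j|\theta-\mu_j|_Q^2\le D\,\mathrm{tr}(Q\Sigma)\quad\text{and}\quad r\ge(DL/\varepsilon)^c\log2K.$$

*Proof.* Adjoin the rules $x-(x-\mu_j)/(1+D)$. At the stated parameter points one of them has saving at least 1/(1 + D). Apply Theorem 2 with tolerance $\min\{\varepsilon,1/(1+D)\}$. ∎

The last corollary covers nonconvex thresholding rules such as SCAD and MCP, at every θ.

**Corollary 3.** *Let Q = I and D ≥ 1. Suppose each $h_j$ acts coordinatewise, through functions which are constant on $(-\infty,-t]$ and on $[t,\infty)$. There is a minimax δ with $R(\delta)\le\min_jR(T_j)+\varepsilon$ for all θ, whenever $pt^2\le D\,\mathrm{tr}\,\Sigma$ and $r\ge(DL/\varepsilon)^c\log2K$.*

*Proof.* Let g truncate each coordinate to [−t, t]. Then g is monotone, and $|g|^2\le D$ in our units. The Jacobians of g and $h_j$ are diagonal, so integration by parts gives $E\,\xi\cdot h_j\le L\,E\,\xi\cdot g$.

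If $S(T_j)\ge\varepsilon$, the rule $x-\varepsilon g(x)/(2LD)$ therefore has saving at least $\varepsilon^2/(4L^2D)$. Adjoin this rule and conclude as in Corollary 1. ∎

## 4. Necessity of the Conditions

Both conditions in Theorem 2(b) reflect obstacles which are present even when Σ is known.

**Theorem 3.** *Let Q = Σ = I, so that r = p, and let n be arbitrary.*

*(a) For 1 ≤ k ≤ p there is a list of $K=17^k$ constant estimators with the following property. Every estimator δ satisfies, at some θ,*

$$R(\delta)\ge\min_jR(T_j)+(\log K)/(9r).$$

*(b) For 0 < b ≤ 1, let $T(x)=x-b(\sin x_1,\dots,\sin x_p)^t$, which is (1 + b)-Lipschitz. Then $R(T)\le1-b/2$ at every $\theta\in2\pi\mathbb Z^p$. Yet every minimax δ has $\sup_{\theta\in2\pi\mathbb Z^p}R(\delta)=1$.*

*Proof.* (a) Restrict θ to the cube $[-4,4]^k\times\{0\}$, which lies in a k-dimensional ball of radius $4\sqrt k$. By comparing volumes, the cube has a net of mesh $\sqrt k/2$ with at most $17^k$ points. Take these points, with repetitions if needed, as the $T_j$. Then $\min_jR(T_j)\le k/(4p)$ on the cube.

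Give the first k coordinates independent priors with density $\frac14\cos^2(\pi t/8)$ on [−4, 4]. This density has Fisher information $I_0=\pi^2/16$. The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk in each coordinate below by $1/(1+I_0)>0.6$. So at some θ the excess risk is at least $k/(3p)\ge(\log K)/(9r)$.

(b) On the lattice, integration by parts gives

$$S(T)=2be^{-1/2}-b^2E\sin^2\xi_1\ge b/2.$$

Let δ be minimax and put g = X − δ, so that $E_\theta|g|^2\le4p$ for all θ. Averaging over $\theta\sim\mathcal N_p(0,vI)$ gives

$$E\big[2X\cdot g/(1+v)-|g|^2\big]\ge0,$$

and hence $E|g|^2\le4p/(1+v)$. So there are points $\theta_v$ with $E_{\theta_v}|g|^2\to0$ as v → ∞.

Let $\theta_v'$ be a lattice point within $\pi\sqrt p$ of $\theta_v$. The saving at $\theta_v'$ is at most $(2/p)E_{\theta_v'}[|X-\theta_v'||g|]$. Change the measure to $\theta_v$ and use the Cauchy–Schwarz inequality. This bounds the saving by $(E_{\theta_v}|g|^2)^{1/2}$ times a number depending only on p, so it tends to zero. ∎

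## 5. Comments

1. Minimaxity rests on the pointwise inequality (3.5), and so it holds for every Σ. The effective rank, which is unknown, enters only the bound on the amount of improvement. The estimator never tries to estimate Σ.

2. Three degrees of freedom are used for the exponent 3 in (3.3). The weights $\Lambda^{-5k/2}$ must decay more slowly than $\Lambda^{-3k}$ to control $\mathcal A\phi$, and faster than $\Lambda^{-2k}$ to control $\mathcal B\phi$. This is the usual threshold for the Stein effect, applied to the span of the residuals.

3. For fixed L, the lists of Corollary 1 can be matched by minimax estimators with excess risk tending uniformly to zero over $\{r\ge r_0\}$, provided $r_0/\log2K\to\infty$. Theorem 3(a) shows that this growth condition cannot be relaxed in general, even if Σ is known and minimaxity is abandoned. For example, one may list the projections onto all coordinate subspaces of dimension k when $k\log(ep/k)=o(r_0)$.

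4. The exponent c produced by the proof is large, and we have not determined the best dependence on ε. For known Σ and normal priors, the remainder in Tan (2015) is much smaller than ours. The suprema in Lemma 2 and the extension in Lemma 4 also make δ unsuitable for computation as it stands. We do not claim that δ is admissible, or that it keeps the exact zeros of a thresholding rule.

## References

[1] Berger, J. (1982). Selecting a minimax estimator of a multivariate normal mean. *Ann. Statist.* 10, 81–92.

[2] Berger, J., Bock, M. E., Brown, L. D., Casella, G. and Gleser, L. (1977). Minimax estimation of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. *Ann. Statist.* 5, 763–771.

[3] Berger, J. and Haff, L. R. (1983). A class of minimax estimators of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. *Statist. Decisions* 1, 105–129. (Purdue Mimeograph Series #81-7, 1981.)

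[4] Brezis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, Amsterdam.

[5] Chételat, D. and Wells, M. T. (2012). Improved multivariate normal mean estimation with unknown covariance when p is greater than n. *Ann. Statist.* 40, 3137–3160.

[6] Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* 40, 1878–1905.

[7] Foroushani, A. A. and Nkurunziza, S. (2023). A note on improved multivariate normal mean estimation with unknown covariance when p is greater than n. arXiv:2311.13140.

[8] George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* 14, 188–205.

[9] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

[10] Gleser, L. J. (1979). Minimax estimation of a normal mean vector when the covariance matrix is unknown. *Ann. Statist.* 7, 838–846.

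[11] Gleser, L. J. (1986). Minimax estimators of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. *Ann. Statist.* 14, 1625–1633.

[12] Kirszbraun, M. D. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22, 77–108.

[13] Kuriki, S. and Takemura, A. (2000). Shrinkage estimation towards a closed convex set with a smooth boundary. *J. Multivariate Anal.* 75, 79–111.

[14] Oliveira, N. L., Lei, J. and Tibshirani, R. J. (2024). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. *Electron. J. Statist.* 18.

[15] Ramani, S., Blu, T. and Unser, M. (2008). Monte-Carlo SURE: a black-box optimization of regularization parameters for general denoising algorithms. *IEEE Trans. Image Process.* 17, 1540–1554.

[16] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

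[17] Tan, Z. (2015). Improved minimax estimation of a multivariate normal mean under heteroscedasticity. *Bernoulli* 21, 574–603.

[18] Wang, C., Tong, T., Cao, L. and Miao, B. (2014). Non-parametric shrinkage mean estimation for quadratic loss functions with unknown covariance matrices. *J. Multivariate Anal.* 125, 222–232.

[19] Zhou, H. H. and Hwang, J. T. G. (2005). Minimax estimation with thresholding and its application to wavelet analysis. *Ann. Statist.* 33, 101–125.
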